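# Quenched heterogeneities create temperature chaos in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneous spherical spin glasses need not be chaotic in temperature. We show that multiplying the spins by quenched weights can make them so. Consider a finite mixture $\xi$ of degree at least three, in zero field, with positive weights that take finitely many values and are not all equal. We prove that a nonzero overlap between two different positive temperatures is exponentially unlikely in three cases. The first is the pure $p$-spin model, when at least a tenth of the spins carry the largest weight. The second is the class of mixtures with $\xi''(0)>0$ and $(\xi'')^{-1/2}$ concave, for arbitrary weights. The third is every mixture, above any fixed positive temperature, when the weights are close enough to one.

## 1. Introduction

Mean-field spin glasses have a low-temperature phase with many competing states, a picture that is also used for structural glasses and random optimization problems. A basic question is whether these states survive a change of temperature. Temperature chaos means that they do not: equilibrium configurations at two temperatures, however close, are asymptotically orthogonal [1, 2].

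Barucca, Parisi and Rizzo [3] argued that local heterogeneity is a mechanism behind this effect. Replica calculations had found very weak chaos in the Sherrington–Kirkpatrick (SK) model [4] and stronger chaos on inhomogeneous graphs [5]. In [3] each SK spin was multiplied by a quenched weight, and an expansion near the critical temperature indicated that unequal weights raise the cost of a small overlap. The same transformation was proposed there as a test of the structural stability of other models.

For Ising spins, chaos is now a theorem in generic even mixtures [6] and in the homogeneous SK model [7]. Whether heterogeneity can *cause* chaos must therefore be decided elsewhere. Spherical models provide two natural tests. In the pure $p$-spin model, Subag proved that chaos is absent at low temperature [8]. In spherical mixtures with continuous replica symmetry breaking, a nonzero overlap between temperatures can have no free-energy cost [9, 13]. Earlier proofs of chaos on the sphere treat particular mixtures, notably perturbations of a pure model by interactions of other degrees [10, 11].

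Here we keep the interaction and only introduce weights. We prove exponential chaos, at all pairs of distinct positive temperatures, in both test cases. For the pure model with $p\ge3$ we assume that the heaviest spins make up at least a tenth of the system. For the mixtures we assume that $\xi''(0)>0$ and $(\xi'')^{-1/2}$ is concave, the usual condition for continuous symmetry breaking. We also prove that all sufficiently weak heterogeneities make any finite mixture of degree at least three chaotic above a fixed positive temperature. Throughout, the field is zero and the weights take finitely many values, not all equal. Thus the absence of chaos on the sphere is structurally unstable. This is true even for the pure model, whose Hamiltonian remains a homogeneous polynomial after weighting.

Apart from standard Gaussian estimates, the only result we import is the multi-species Parisi formula of Bates and Sohn [12]. The use of many orthogonal replicas around a center is due to Subag [13]. We add independent noise to the Hamiltonian as in the theory of disorder chaos [14, 15], and the way we use it is close in spirit to the level-crossing picture of [16]. The optimality conditions follow the pattern of [17].

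We first define the model and study its free energy at one temperature. We then show that, without chaos, the Parisi solutions at the two temperatures must begin in the same way. Finally we show that unequal weights make this impossible.

## 2. Heterogeneity transformation on the sphere

Fix a polynomial $\xi(t)=\sum_{p\ge2}J_p^2t^p$ of degree at least three. It is *pure* if it has one term. With independent standard Gaussian couplings, put
$$h(x)=N^{-1/2}\sum_pJ_p\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad \mathbb E\,h(x)h(y)=\frac{\xi(x\cdot y)}N .$$
We say that $h$ has covariance $\xi$.

Divide the sites into classes $I_1,\dots,I_k$ with $|I_s|/N\to\lambda_s>0$ and weights $w_1>\dots>w_k>0$. Independent random weights with finitely many values are covered by conditioning. The spins satisfy $\sum_iS_i^2=N$, and the transformation of [3] is
$$x_i=w_sS_i/\sqrt N,\qquad i\in I_s .$$
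The Gibbs measure $\mathcal G_T$ has density $e^{Nh(x)/T}/Z$ with respect to the uniform law of $S$. We write $F_T=\lim\frac TN\mathbb E\log Z$. The class overlaps $R_s(x,y)=\sum_{i\in I_s}x_iy_i$ determine both the weighted and the ordinary overlap.

Two standard facts are used without comment. On bounded sets, $h$ and its derivatives are bounded in operator norm, in mean square and with high probability (w.h.p.). Also, a maximum or free energy of a Gaussian field of variance at most $v$ deviates from its mean by $\tau$ with probability at most $2e^{-\tau^2/2v}$.

**Types.** A *point* is a vector or a pair $x=(x^1,x^2)$ of vectors. For pairs, $R_s(x,y)$ is a $2\times2$ matrix. Two points are *orthogonal* if all their class overlaps vanish. The *type* of $x$ is $q=(R_s(x,x))_s$, and $\mathbb T(q)$ is the set of points of type $q$. Put $|q|=\sum_sq_s$, and write $b\le q$ if every $q_s-b_s$ is positive semidefinite. A pair type has diagonal parts $q^1,q^2$ and off-diagonal entries $q_s^{12}$.

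**Fields above a point.** Let $m$ have type $b$ and let $u=|b|$. For $v$ orthogonal to $m$, the fields
$$h_a(v^a)=h(m^a+v^a)-h(m^a)-\nabla h(m^a)\cdot v^a$$
have covariances $\xi_{u_{aa'}}$, where $\xi_u(t)=\xi(u+t)-\xi(u)-\xi'(u)t$. Placing $m$ in additional coordinates defines them on all of $\mathbb R^N$. We call them the *fields above $b$*. For $b\le q$, set
$$E(b,q)=\lim_N\mathbb E\max_{v\in\mathbb T(q-b)}\sum_ah_a(v^a),$$
where the sum has one term for vectors and two for pairs. These expectations are equicontinuous in $(b,q)$. We may therefore work along a subsequence on which all the limits exist and are continuous. For pairs, $E(b,q)\le E(b^1,q^1)+E(b^2,q^2)$.

For vector types, let $\mathcal S(r)=\frac12\sum_s\lambda_s\log\frac{r_s}{\lambda_sw_s^2}$ and
$$F_T(b,r)=T\mathcal S(r-b)+\lim_N\frac TN\mathbb E\log\int_{\mathbb T(r-b)}e^{Nh_1(v)/T}dv,$$
with $dv$ the uniform probability. Put $F_0=E$. Call $r$ *admissible* if $\sum_sr_s/w_s^2=1$. Under the uniform law of $S$, an admissible type $r$ has large-deviation rate $-\mathcal S(r)$. Hence $F_T$ is the maximum of $F_T(0,r)$ over admissible $r$.

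## 3. Weighted spherical model

### 3.1 Parisi formula

Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $r$ be a vector type and $Q=|r|$. A *trial* consists of a bounded nondecreasing function $\gamma:[0,Q]\to[0,1/T]$ and numbers $\alpha_s$ such that
$$y_s(t):=\alpha_s+z(t)>0,\qquad z(t):=-\int_t^Q\gamma\zeta''.$$
Its value is
$$\mathcal P_T=\frac12\sum_s\Big[\alpha_sr_s+\lambda_s\frac{\zeta'(0)}{y_s(0)}+\lambda_s\int_0^Q\frac{\zeta''}{y_s}-T\lambda_s\Big(1+\log\frac{\alpha_sw_s^2}T\Big)\Big]+\frac12\int_0^Qz .\tag{1}$$

After rescaling, the theorem of [12] reads as follows. *The limiting free energy on $\mathbb T(r)$ of a field with covariance $\zeta$, plus $T\mathcal S(r)$, equals $\inf\mathcal P_T$.* Its hypothesis, convexity of $\zeta(\sum_sR_s)$ for nonnegative overlaps, holds here.

At $T=0$ the formula gives the limiting maximum, with classes having $r_s=0$ omitted. For the upper bound, fix a trial and let $T\to0$. For the lower bound, $|z|\le C/T$ forces $\alpha_s\le C/T$ for near-minimizers, so that $\mathcal P_T\ge\mathcal P_0-CT\log(1/T)$. Taking $\gamma=0$ and optimizing $\alpha$ gives the *replica-symmetric bound* $\sum_s\sqrt{\lambda_sr_s\zeta'(Q)}$.

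Now suppose $\zeta'(0)=0$. Let $q\le r$, $u=|q|\in(0,Q)$ and $0<\rho\le1$. A trial splits into trials for two problems.

- The *inner problem* has temperature zero, type $q$ and covariance $\rho\zeta$. Its trial is $(\gamma/\rho,\,y_s(u))$.
- The *outer problem* has temperature $T$, type $r-q$ and covariance $\zeta_u(t)+(1-\rho)\zeta'(u)t$. Its trial is $(\gamma(u+\cdot),\,\alpha_s)$.

Both keep the same functions $y_s$. Substitution in (1) gives
$$\mathcal P_{\rm in}=\frac12\sum_s\int_0^u\Big(\frac{q_s}uy_s+\rho\lambda_s\frac{\zeta''}{y_s}\Big),\tag{2}$$
$$\mathcal P_{\rm in}+\mathcal P_{\rm out}=\mathcal P_T-\frac{1-\rho}2\sum_s\lambda_s\int_0^u\zeta''\Big(\frac1{y_s}-\frac1{y_s(u)}\Big).\tag{3}$$
With $\rho=1$ we obtain, for vector types and $T\ge0$,
$$F_T(b,r)\ge E(b,q)+F_T(q,r),\qquad b\le q\le r.\tag{4}$$

**Lemma 1.** *Let $\zeta\ne0$ and $\zeta'(0)=0$. Write $e(r)$ for the limiting maximum on $\mathbb T(r)$, where $r\ne0$.*

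*(i) If $\zeta$ has degree at least three, then $e(r)$ is strictly below the replica-symmetric bound.*

*(ii) Let $0\ne q\le r$ and $0<\rho<1$, and let $e_{\rm out}$ be the limiting maximum of the outer problem. Then $\sqrt\rho\,e(q)+e_{\rm out}<e(r)$. For quadratic $\zeta$ this also holds at $\rho=0$.*

*Proof.* (i) Start from the optimal trial with $\gamma=0$. The derivative of (1) in the direction of a constant $\gamma$ is
$$\frac12\int_0^Q\big(\zeta'(Q)-\zeta'(t)\big)\Big(\frac{Q\zeta''(t)}{\zeta'(Q)}-1\Big)dt.$$
The first factor is strictly decreasing. The second is strictly increasing with mean zero. The integral is therefore negative.

(ii) The case $q=r$ is clear, so let $u<Q$. Suppose that $\zeta$ has degree at least three and that the claim fails. Along a minimizing sequence for $e(r)$, the correction in (3) then tends to zero, and $\mathcal P_{\rm in}\to\sqrt\rho\,e(q)$.

The numbers $y_s(u)$ stay bounded, because $2\mathcal P_0\ge r_s(1-u/Q)y_s(u)$. Hence $y_s(u)-y_s\to0$ in $L^1[0,u]$. By (2) and the arithmetic–geometric mean inequality, $e(q)\ge\sum_s\sqrt{\lambda_sq_s\zeta'(u)}$. This contradicts (i).

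For $\zeta=t^2/2$, apply the same inequality pointwise to $\mathcal P_0$, written in the form (2). This gives $e(r)=\sum_s\sqrt{\lambda_sr_sQ}$. The replica-symmetric bounds and Cauchy–Schwarz give
$$\sqrt\rho\,e(q)+e_{\rm out}\le\sum_s\sqrt{\lambda_s}\Big(\sqrt{q_s\rho u}+\sqrt{(r_s-q_s)(Q-\rho u)}\Big)\le e(r).$$
Equality requires $q_s=r_s\rho u/Q$ for all $s$. Summing over $s$ would give $\rho=1$. ∎

### 3.2 Centers and stationarity equations

Call a vector type $q$ a *center at $T>0$* if $E(0,q)+F_T(q,r)=F_T$ for some admissible $r\ge q$. By (4), the left side never exceeds $F_T$, and equality forces $F_T(0,r)=F_T$. It also forces $r_s>q_s$ for all $s$.

For a trial with $\zeta=\xi$, and with $u=|q|$, define
$$M_j(z)=\sum_s\frac{\lambda_s}{(\alpha_s+z)^j},\qquad f(t)=t-\int_0^tM_2(z)\xi'',\qquad D(t)=\int_u^tf\xi''.$$

**Lemma 2.** *Let $q\ne0$ be a center at $T$, with associated $r$. Then (1) has a minimizer with the following properties.*

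*(i) There is $\mu$ with $\alpha_s=\mu/w_s^2$ and $|\mu-T|\le C(\xi,w_1)$. Moreover,*
$$r_s=\lambda_s\Big(\int_0^Q\frac{\xi''}{y_s^2}+\frac T{\alpha_s}\Big),\qquad\text{so that}\quad f(Q)=TM_1(0).\tag{5}$$

*(ii) The functions $y_s$ on $[0,u]$ are determined by $q$, independently of $T$.*

*(iii) We have $D\ge0$ and $\gamma(u)>0$, and $d\gamma$ is carried by the zeros of $D$. If $t_*$ is the last zero, then $\gamma=1/T$ on $[t_*,Q]$ and $Q-t_*=TM_1(z(t_*))$.*

*Proof.* Since $y_s'\le\xi''/T$, we have $\int\xi''/y_s\ge T\log(\alpha_s/y_s(0))$. On sublevel sets of (1), the $\alpha_s$ are therefore bounded and the $y_s(0)$ are bounded away from zero. Helly's theorem gives a minimizer. Differentiation in $\alpha_s$ gives (5).

Write $\gamma(t)=\nu([0,t])/T$ for a probability $\nu$ on $[0,Q]$. The first variation in $\gamma$ is $-\frac12\int f\xi''\,\delta\gamma$, so $\nu$ is carried by the minimizers of $D$. Since $f(Q)>0$, we have $\gamma=1/T$ near $Q$.

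Extend $\gamma$ by this constant. With the trial fixed, (5) gives
$$2\,\partial_{r_s}\mathcal P_T=\alpha_s+\xi''(Q)\big(M_1(0)-f(Q)/T\big)=\alpha_s.$$
The function $F_T(0,\cdot)$ is locally semiconvex, as one sees by rescaling each class and using the bounds on derivatives of $h$. It is touched from above at $r$ by $\mathcal P_T$, so it is differentiable there, with gradient $\alpha/2$. Maximality among admissible types gives $\alpha_s=\mu/w_s^2$. The derivative of $F_T(0,\theta r)$ at $\theta=1$ is then $\mu/2$. It is also $T/2+O(1)$, which proves (i).

Split the minimizer at $q$ with $\rho=1$. Since $q$ is a center, the inner trial is optimal. The functional (2) is strictly convex in $(y_s)$ and does not involve $T$. This proves (ii).

By Lemma 1(i), $\gamma$ does not vanish identically on $[0,u)$. Thus $\gamma(u)>0$, and $D$ attains its minimum in $[0,u)$. Adding a small positive constant to the inner $\gamma$ on $[t,u]$ shows that $D(u)\le D(t)$ for $t\le u$. Hence $\min D=D(u)=0$. Finally $f(t_*)=0$, and integrating $f'$ from $t_*$ to $Q$ gives the last identity. ∎

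## 4. Free energy near a center

A *star* of type $(q,r)$ and size $n$ is a family $m+v_1,\dots,m+v_n$, where $m\in\mathbb T(q)$, $v_\ell\in\mathbb T(r-q)$, and $m,v_1,\dots,v_n$ are mutually orthogonal. A *$\theta$-star* is obtained by moving each point by at most $\theta$. The next two lemmas are proved in Appendix A1.

**Lemma 3.** *Assign a size $n$ and a tolerance $\theta>0$ to every $(q,r)$ with $q\le r$, and fix a radius. There are an integer $L$ and a finite list of types $(q,r)$ with the following property. For large $N$, any $L$ points in the ball of that radius contain a $\theta$-star of a listed type, with its assigned size and tolerance.*

**Lemma 4.** *The following bounds hold w.h.p. for all $\theta$-stars of size $n$, where $\theta=n^{-2}$ and $o_n(1)\to0$ as $n\to\infty$.*

*(i) For pair types $b\le q'\le q$, the mean over a $\theta$-star of type $(q'-b,q-b)$ of the sum of the fields above $b$ is at most $E(b,q')+E(q',q)+o_n(1)$.*

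*(ii) In the setting of Lemma 1(ii), evaluate $\sqrt\rho\,\tilde h+\sqrt{1-\rho}\,h'_\ell$ at the $\ell$-th point, where $\tilde h,h'_1,h'_2,\dots$ are independent with covariance $\zeta$. The mean over a $\theta$-star of type $(q,r)$ is at most $\sqrt\rho\,e(q)+e_{\rm out}+o_n(1)$.*

*(iii) Let $q\le r$ be pair types with $r^1,r^2$ admissible. The probability that $n$ samples from $\mathcal G_{T_1}\otimes\mathcal G_{T_2}$ form a $\theta$-star of type $(q,r)$ is at most*
$$\exp nN\Big(\max_{m\in\mathbb T(q)}\sum_a\frac{h(m^a)+F_{T_a}(q^a,r^a)-F_{T_a}}{T_a}+o_n(1)\Big).$$
*A term equal to $-\infty$ may be replaced by any fixed number.*

These lemmas give a form of disorder chaos. Knowing part of the disorder does not allow one to name a direction correlated with an optimal point.

**Lemma 5.** *Let $\zeta,r,\rho$ be as in Lemma 1(ii), and let $\kappa>0$. Write $\mathbb E'$ for expectation over $h'$. There is $\tau>0$ such that, w.h.p., every vector $d$ of norm at most one satisfies*
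$$\mathbb E'\max\big\{\sqrt\rho\,\tilde h(v)+\sqrt{1-\rho}\,h'(v):\ v\in\mathbb T(r),\ v\cdot d\ge\kappa\big\}\le e(r)-\tau .$$

*Proof.* Suppose that $d$ violates the bound, and take $L$ independent copies of $h'$. By concentration, each copy supplies a point $v_\ell$ with $v_\ell\cdot d\ge\kappa$ and energy at least $e(r)-2\tau$.

By Bessel's inequality, these points contain no sufficiently large and accurate star of type $(0,r)$. For each $q\ne0$, Lemmas 1(ii) and 4(ii) exclude large and accurate stars of type $(q,r)$ when $\tau$ is small. Types $(q,r')$ with $r'\ne r$ are excluded by a small tolerance. Only finitely many types occur in Lemma 3, so one choice of $\tau$ gives a contradiction. ∎

## 5. Temperature chaos

**Theorem.** *Let $\xi$ have degree at least three, let there be $k\ge2$ distinct weights, and let $T_1\ne T_2$ be positive. Assume one of the following.*

*(a) The mixture is pure, and the heaviest class has proportion $\lambda_1\ge1/10$.*

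*(b) $\xi''(0)>0$, and $(\xi'')^{-1/2}$ is concave on $[0,w_1^2]$.*

*(c) $T_1,T_2\ge T_0>0$ and $\max_s|w_s-1|\le\delta_0$, where $\delta_0>0$ depends only on $\xi$ and $T_0$.*

*Then for every $\epsilon>0$ there is $c>0$ such that, for all large $N$,*
$$\mathbb E\;\mathcal G_{T_1}\otimes\mathcal G_{T_2}\Big(\max_s|R_s(x^1,x^2)|\ge\epsilon\Big)\le e^{-cN}.\tag{6}$$

In the language of [3], the free-energy shift $\Delta F_{12}(q)$ is strictly positive for every $q\ne0$. Case (a) includes the equiprobable weights $\{1,d\}$ considered there, for every positive $d\ne1$. Case (b) includes $\xi(t)=t^2+at^4$ with $0<12aw_1^4\le1$.

### 5.1 The two-temperature problem

**Proposition 6.** *For arbitrary weights, suppose that (6) fails. Then there are a vector type $q\ne0$ and $\vartheta>0$ such that $q$ is a center at $T_1$ and $\vartheta q$ is a center at $T_2$. If $\xi$ is not pure, then $\vartheta=1$.*

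*Proof.* Call two pair types $b\le q$ a *link* if, for some admissible $r^a\ge q^a$,
$$E(b,q)+\sum_{a=1}^2\big[E(0,b^a)+F_{T_a}(q^a,r^a)\big]\ge F_{T_1}+F_{T_2}.$$
Links form a compact set. By (4), in a link each $q^a$ is a center at $T_a$, and
$$E(b,q)=E(b^1,q^1)+E(b^2,q^2).\tag{7}$$
Thus the two fields above $b$ are maximized simultaneously. Inequality (4) also gives a splitting rule: if $(b,q)$ is a link and $E(b,q')+E(q',q)\ge E(b,q)$, then $(b,q')$ and $(q',q)$ are links.

*Step 1: a correlated link exists.* Since (6) fails, there are $s$, $\epsilon>0$ and a sign $\sigma$ such that the Gibbs probability $p_N$ of $\{\sigma R_s\ge\epsilon\}$ has mean $e^{-o(N)}$ along a subsequence. By concentration, $N^{-1}\log p_N\to0$ in probability.

Sample $L$ independent pairs. Two applications of Jensen's inequality show that, with Gibbs probability at least $p_N^{L^2}$,
$$\sigma R_s(x^1_\ell,x^2_{\ell'})\ge\epsilon\quad\text{for all }\ell,\ell'.\tag{8}$$
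On this event, a sufficiently accurate star of size at least two and type $(q,r)$ can occur only if $\sigma q_s^{12}\ge\epsilon$ and both $r^a$ are admissible.

Suppose that no such $(0,q)$ is a link. In Lemma 4(iii), each numerator is at most $o(1)$, and their sum is then at most a negative constant. Large stars of these types are therefore exponentially unlikely. By Lemma 3, so is (8) for a suitable $L$. This is a contradiction. Hence there is a link $(0,q)$ with $\sigma q_s^{12}\ge\epsilon$.

*Step 2: shortest links.* Put $\psi(q)=(\sigma q_s^{12}-\epsilon/2)_+$, and call $\operatorname{tr}|q-b|$ the length of a link. Choose $\kappa>0$ so that the link just found satisfies
$$\psi(q)-\psi(b)\ge\kappa\operatorname{tr}|q-b|>0.\tag{9}$$
Every link satisfying (9) has $|q_s^{12}|\ge\epsilon/2$ and $|q_s^{12}-b_s^{12}|\ge\kappa\operatorname{tr}|q-b|$. If it splits into two shorter links, one of them again satisfies (9). We distinguish two cases, according to the infimum of the lengths of these links.

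*Step 3: the infimum is zero.* Take a sequence of such links whose endpoints converge to a common type $q$, and whose increments, divided by their lengths, converge to a type $r$. Each $q^a$ is a nonzero center, and $|r_s^{12}|\ge\kappa$. Put $u=|q|$.

Divide (7) by the length and pass to the limit. Only the quadratic parts of the fields survive. We obtain fields $k_1,k_2$ with covariances $\frac12\xi''(u_{aa'})t^2$, and some pair in $\mathbb T(r)$ maximizes both up to $o(1)$. Their coupling matrices have correlation
$$\chi=\xi''(u_{12})\big/\sqrt{\xi''(u_{11})\xi''(u_{22})}.$$
We claim that $|\chi|=1$.

Let $\mathcal A$ be the set of points of $\mathbb T(r^1)$ at which $k_1$ is within $\eta$ of its maximum. For an independent copy $k'$, the field $k_1+\sqrt\eta\,k'$ has the law of $\sqrt{1+\eta}\,k_1$. Hence $\mathbb E'\max_{\mathcal A}k'\le C\sqrt\eta$ w.h.p. By Sudakov's minoration, $\mathcal A$ is covered by $e^{C\eta N}$ balls of radius $\kappa/2$.

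Project the centers of these balls on class $s$, and include both signs. This gives at most $2e^{C\eta N}$ vectors $d$, depending only on $k_1$. For one of them, the set $\{v\cdot d\ge\kappa/2\}$ contains a near-maximizer of $k_2$.

If $|\chi|<1$, Lemma 5 applies with $\rho=\chi^2$. Together with concentration, it shows that for each $d$ this has conditional probability at most $e^{-cN}$, where $c$ does not depend on $\eta$. A union bound with small $\eta$ gives a contradiction.

Now take $m\in\mathbb T(q)$. The identity $|\chi|=1$ is an equality in Cauchy–Schwarz. It says that $(m^2)^{\otimes(p-2)}=\Lambda\,(m^1)^{\otimes(p-2)}$, with the same $\Lambda$ for all $p$ in the mixture. Some $p$ is at least three, so $m^2=cm^1$ with $c\ne0$. If two degrees occur, then $|c|=1$. The proposition follows with $\vartheta=c^2$.

*Step 4: the infimum is positive.* Let $(b,q)$ attain it, and put $r=q-b$. Let $h_1,h_2$ be the fields above $b$, and let $e_a=E(b^a,q^a)$. At any $v\in\mathbb T(r)$, the variables $h_a(v^a)$ have variances $\sigma_a^2/N>0$ and some correlation $\chi$. We claim that $\chi=1$. Suppose that $\chi<1$, and fix a small $\eta>0$.

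The link cannot be split. By Lemma 4(i), near-maximizers of $h_1+h_2$ therefore contain no large and accurate star of type $(q',r)$ with $q'\ne0,r$. An $\eta$-separated set contains no accurate star of type $(r,r)$. Points that all have overlap at least $\eta$ with a given point contain no large and accurate star of type $(0,r)$.

Lemma 3 now supplies $L$ and $\tau>0$ such that the following holds w.h.p. In any $\eta$-separated set of pairs within $\tau$ of the maximum, each pair has an overlap entry of modulus at least $\eta$ with fewer than $L$ others.

Write $h_a=\sqrt{1-\delta^2}\,\tilde h_a+\delta h'_a$, using independent copies of the pair of fields. Choose $\delta>0$ so small that the maximizer of $h_1+h_2$ is $\tau$-optimal for $\tilde h_1+\tilde h_2$. Let $\mathcal N$ be a maximal $\eta$-separated set of these $\tau$-optimal pairs, chosen from $\tilde h$ alone. For $x\in\mathcal N$, put
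$$X_a(x)=\max\{h_a(v):v\in\mathbb T(r^a),\ \|v-x^a\|\le\eta\}=\mathbb E'X_a(x)+\delta h'_a(x^a)+Y_a(x).$$
Given $\tilde h$, the remainder $Y_a(x)$ is centered and sub-Gaussian with variance parameter $C\delta^2\eta^2/N$.

By greedy coloring, divide $\mathcal N$ into $O(LN^2)$ groups. Within each group, all overlaps between different pairs are below $\eta$, and $\mathbb E'X_a$ equals a constant $e_a-\sigma_ad_a$ up to $1/N$. For a group with $n$ elements, put $\Theta=\delta\sqrt{2\log n/N}$.

The Sudakov–Fernique inequality shows that the expected maximum of $\delta h_a'$ over the group is at least $(1-C\eta)\sigma_a\Theta-o(1)$. The expected maximum of $|Y_a|$ is at most $C\eta\Theta+o(1)$. By concentration, these estimates hold for the maxima themselves, simultaneously in all groups. Since $X_a\le e_a+o(1)$, we obtain
$$d_a\ge(1-C\eta)\Theta-o(1),\qquad a=1,2.\tag{10}$$

By (7), some group contains a point at which both $X_a\ge e_a-o(1)$. The variable $h_1'/\sigma_1+h_2'/\sigma_2$ has variance $(2+2\chi)/N$. For that group, a union bound gives
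$$d_1+d_2\le\big(\sqrt{2+2\chi}+C\eta\big)\Theta+o(1).\tag{11}$$
The constant $C$ does not depend on $\eta$. For small $\eta$, (10) and (11) force $\Theta=o(1)$ and $d_1=o(1)$. Thus $\mathbb E'X_1(x)\ge e_1-o(1)$ for some $x$. This contradicts Lemma 5, applied in the direction of $x^1$. Hence $\chi=1$.

Take orthogonal $m\in\mathbb T(b)$ and $v\in\mathbb T(r)$, and expand
$$\xi_u(t)=\sum_pJ_p^2\sum_{j=2}^p\binom pju^{p-j}t^j .$$
Equality in Cauchy–Schwarz says that the tensors $(m^a)^{\otimes(p-j)}\otimes(v^a)^{\otimes j}$ for $a=1,2$ are proportional, with one constant for all $p$ and $j$. Taking $j=p$ gives $v^2=cv^1$, with $c^p$ the same for all degrees in the mixture. Taking $j=p-1$ for some $p\ge3$ gives $m^2=cm^1$. Hence $q^2=c^2q^1$, and $|c|=1$ unless $\xi$ is pure. ∎

### 5.2 Chaos in the weighted model

Suppose that (6) fails. Take the centers given by Proposition 6 and the two solutions given by Lemma 2.

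In the pure case, rescale the second system by $x\mapsto x/\sqrt\vartheta$. Its temperature becomes $T_2\vartheta^{-p/2}$, its constraint becomes $\sum_sr_s/w_s^2=1/\vartheta$, and its center becomes $q$. The identities in Lemma 2 are preserved.

Both systems now have center $q$. With $u=|q|$, Lemma 2(ii) gives
$$\mu_1/w_s^2+z_1(u)=\mu_2/w_s^2+z_2(u)\quad\text{for every }s.$$
This is where heterogeneity enters. With equal weights there would be only one equation. With two distinct weights we get
$$\mu_1=\mu_2,\qquad z_1(u)=z_2(u)=:z_0.\tag{12}$$
In particular, the numbers $\alpha_s$ and the functions $M_j$ are common to the two systems.

**Pure models.** We first check that, in case (a),
$$3M_2M_4\le4M_3^2.\tag{13}$$
Rescale the numbers $1/(\alpha_s+z)$ so that the largest, which belongs to class 1, equals one. The polynomial $x^2(x-\frac12)(x-\frac32)$ equals $-\frac14$ at $x=1$ and is at most $\frac1{36}$ on $[0,1]$. Its average is therefore nonpositive when $\lambda_1\ge1/10$. Thus $M_4+\frac34M_2\le2M_3$, which implies (13).

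Inequality (13) says that the increasing function $1/M_2(z)$ is convex. For either solution, $z$ is a convex function of $P=\xi'(t)$, because $dz/dP=\gamma$. The condition $f'=1-M_2\xi''\le0$ reads
$$M_2(z(P))^{-(p-1)/(p-2)}-C_\xi P\le0,$$
with a constant $C_\xi>0$. The left side is convex in $P$ and positive at zero.

Since $f(0)=f(u)=0$, it follows that $f$ first increases strictly, then decreases strictly, and thereafter can only increase strictly. The point $u$ minimizes $D$, so it is not interior to the decreasing part. Hence $f>0$ on $(u,Q]$, and $t_*=u$. Lemma 2(iii) now gives
$$-z_0=\frac{\xi'\big(u+TM_1(z_0)\big)-\xi'(u)}T .$$
The right side is strictly increasing in $T$, since $p\ge3$. The rescaled temperatures are therefore equal. The two solutions then coincide, and (5) gives $r^1=r^2$. The constraints force $\vartheta=1$, so $T_1=T_2$. This contradiction proves (a).

**Mixed models.** Let $T_1>T_2$, and let $\Delta$ denote the value for system 1 minus the value for system 2. Since $\gamma_a(u)>0$, we can parametrize both solutions beyond $u$ by $z\in[z_0,0]$. Write $t_a(z)$ for the inverse of $z_a$, and put
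$$P_a=\xi'(t_a),\qquad K_a=\gamma_a^2D_a\ge0 .$$
The function $P_a$ is concave, with $P_a'=1/\gamma_a$ and final slope $T_a$. Both $D_a$ and $f_a$ vanish on the support of $d\gamma_a$. It follows that $K_a\,dP_a'=0$ and
$$K_a'=\gamma_af_a,\qquad K_a''=\frac1{\xi''(t_a)}-M_2(z).$$
We also have $K_a(z_0)=K_a'(z_0)=0$, and $K_a'(0)=M_1(0)$ by (5).

Set $A=P_1-P_2$ and $B=K_2-K_1$. Then $B'(0)=0$ and $B''=\omega A$, where $\omega>0$ is the value of $\xi'''/(\xi'')^3$ at a point between $t_1$ and $t_2$. The Wronskian $W=B'A-BA'$ vanishes at $z_0$, and
$$dW=\omega A^2dz-K_1\,dP_2'-K_2\,dP_1'\ge0 .$$
Thus $W\ge0$.

Choose $\ell>0$ such that both $P_a$ are affine on $[-\ell,0]$. On this interval $A=A(0)+z\Delta T$. We claim that
$$\int_{-\ell}^0\omega A\,dz\ge0.\tag{14}$$
Otherwise $B'(-\ell)>0$ and $A(-\ell)<0$, and $W\ge0$ forces $B(-\ell)<0$. Let $(z_-,-\ell]$ be the maximal interval on which $B<0$, so that $B(z_-)=0$. On it, $(A/B)'=-W/B^2\le0$. Hence $A/B$ stays positive as we move to the left. This gives $B''<0$ and $B'>0$ throughout the interval, so $B(z_-)<B(-\ell)<0$. The contradiction proves (14).

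By (14), $A(0)>0$. Therefore $\Delta Q>0$.

Now assume (b). The function $\sqrt{\xi''}$ is convex in $P$, since its derivative is $-((\xi'')^{-1/2})'$. The function $M_2^{-1/2}$ is concave in $z$, since $M_3^2\le M_2M_4$. On any interval where $K_a>0$, the function $P_a$ is affine, so $\sqrt{\xi''(t_a)}-M_2^{-1/2}$ is convex. This difference is nonpositive exactly when $K_a''\ge0$.

Suppose that such an interval had zeros of $K_a$ at both ends. Then $K_a''\ge0$ at the ends, and hence throughout. A convex function cannot be positive between two zeros. So the zeros of $K_a$ form an initial interval, possibly a single point. On a nondegenerate such interval $\xi''(t_a)M_2=1$, and after it $P_a$ is affine.

Extend $P_a$ affinely to $z>0$. The function $A$ vanishes until one of the two initial intervals ends. It is convex or concave from there on, with positive final slope. Hence there is $z_*$ such that $A\le0$ before $z_*$ and $A\ge0$ after it.

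By (5) and integration by parts,
$$\Delta r_s=2\lambda_s\int_{z_0}^\infty\frac{A(z)}{(\alpha_s+z)^3}\,dz .$$
Put $\bar\alpha(z)=M_2/M_3-z$. This is a weighted mean of the $\alpha_s$, so it is positive. It is nondecreasing, since $\bar\alpha'=3M_2M_4/M_3^2-3$. Both $r^a$ are admissible, and therefore
$$0=\sum_s\alpha_s\Delta r_s=2\int\bar\alpha M_3A\ \ge\ 2\bar\alpha(z_*)\int M_3A=\bar\alpha(z_*)\,\Delta Q>0 .$$
This contradiction proves (b). Case (c) follows from a quantitative use of (14), given in Appendix A2. ∎

## 6. Conclusions

The proposal of [3] holds on the sphere in a strong form: weights can produce temperature chaos in a model that has none. Without chaos, the two temperatures must share a center, and at that center every class of spins must have the same susceptibility $1/y_s$ in both systems. For equal weights this is one condition, which the pure model meets by rescaling. A second weight adds a second condition, and in cases (a)–(c) the two together force the temperatures to coincide.

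The quadratic model is excluded because its weighted coupling matrix has eigenvectors that do not depend on temperature. Our proof gives no value for the rate in (6). It also leaves open continuous weight distributions, general mixtures with strong heterogeneity, and pure models with strong heterogeneity in which the heaviest spins are rare. In the last two cases, Proposition 6 and (12) remain necessary conditions for the failure of (6).

## Appendix

### A1. Stars

*Proof of Lemma 3.* Fix $(q,r)$. Suppose that sufficiently many points have types close to $r$ and mutual overlaps close to $q$. Keep the first $n$, and use the mean of the others as a center. In each class, the Gram matrix of the center and the increments is then close to that of a star. A family with nearly a prescribed Gram matrix is close to a family with exactly that matrix. So the $n$ points form a $\theta$-star.

This assigns to each $(q,r)$ a neighborhood and a required number of points. Choose a finite subcover of the compact set of types within the given radius. By Ramsey's theorem, a long sequence of points has a long subsequence on which the types, and the overlaps for $\ell<\ell'$, are nearly constant. The means of its two halves are nearly equal. Hence the common overlap is close to the type $q$ of their mean, and $q\le r$ up to a small error. The subsequence therefore falls in one of the chosen neighborhoods. ∎

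*Proof of Lemma 4.* Cover the set of centers by a net of mesh $n^{-2}$, with $e^{O(N\log n)}$ points. Nearby points of the same type are related by a class-preserving rotation close to the identity. Up to $o_n(1)$, we may therefore assume that the center $m$ lies in the net.

(i) Expand the energy of $m+v_\ell$ into its value at $m$, a linear term, and the field above $m$. The value at $m$ is at most $E(b,q')+o(1)$. The mean of the linear terms is $O(n^{-1/2})$, because the increments are orthogonal.

The mean of the remaining terms has variance $O(1/nN)$, again by orthogonality. The expectation of its maximum over the increments is at most $E(q',q)+o(1)$. By concentration, the deviation from this expectation is $O(\sqrt{\log n/n})$ simultaneously over the net.

(ii) Subtract from the $\ell$-th energy the three terms $\sqrt\rho\,\tilde h(m)$, $\sqrt\rho\,\nabla\tilde h(m)\cdot v_\ell$ and $\sqrt{1-\rho}\,h'_\ell(m)$. The first is at most $\sqrt\rho\,e(q)+o(1)$. The means of the other two are uniformly $O(n^{-1/2})$. The remainders have the covariance of the outer problem and are uncorrelated for different $\ell$. Conclude as in (i).

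(iii) Fix $m$ and $a$. The type of each $x_\ell^a$ is within $O(\theta)$ of $r^a$, and its overlaps with $m^a$ are within $O(\theta)$ of $q^a$. Under the uniform law of the spins, this has probability at most $\exp N(\mathcal S(r^a-q^a)+o_n(1))$. This already settles the case where some $r^a_s=q^a_s$.

Otherwise, in each class, remove from $x^a_\ell$ its component along $m^a$ and rescale to type $r^a-q^a$. The resulting $v_\ell$ is uniform among the points of this type orthogonal to $m^a$. It is independent of the type and overlaps just considered. Moreover, $x_\ell^a=m^a+v_\ell+O(\theta)$, and the $v_\ell$ have mutual overlaps $O(\theta)$.

Expand the energy as in (i), and integrate over these nearly orthogonal tuples. Dropping the orthogonality restriction bounds the expected free energy per replica of the field above $m^a$ by $F_{T_a}(q^a,r^a)-T_a\mathcal S(r^a-q^a)+o(1)$. With the restriction, the mean of the $n$ fields has variance $O(1/nN)$, so concentration is again uniform over the net. Summing over the net costs $O(\log n/n)$ per replica. Dividing by the partition functions gives the claim. ∎

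### A2. Weak heterogeneity

We prove case (c), starting from (12). Assume $\delta_0\le1/2$, so that $Q\in[1/4,4]$. The constants below depend only on $\xi$ and $T_0$.

*Bounds for each solution.* From $f(u)=0$ we get $u\le M_2(z(0))\xi'(u)$, so some $y_s(0)\le C$. Hence $\mu\le C+C/T$. Together with $|\mu-T|\le C$, this gives $T\le C$ and $\mu\le C$.

Each $y_s$ is thus bounded, and it is convex in $P$. Therefore $y_s\le y_s(0)+CP$. Some class has $r_s/\lambda_s\le Q$, and for this class (5) gives $y_s(0)\ge c$. Different $y_s$ differ by at most $C\delta_0$. For small $\delta_0$, we conclude that $c\le y_s\le C$ for all $s$, and that their ratios are at most two.

With these ratios, the polynomial used to prove (13) is nonpositive on every class. This settles the pure case. Assume from now on that $\xi$ is not pure.

*A lower bound on $\Delta Q$.* By Lemma 2(iii), $\gamma_a=1/T_a$ on $[Q_a-c,Q_a]$. In (14) we can therefore take $\ell\ge c$, with $\omega$ bounded above and below on $[-\ell,0]$. It follows that
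$$\Delta Q\ge c\,\Delta T>0.\tag{15}$$

*An upper bound on $\Delta r_s$.* Now use $P\in[\xi'(u),P_*]$ as the variable, where $P_*=\xi'(Q_2)$. Admissibility gives $\Delta Q\le4\delta_0$. For small $\delta_0$, both $\gamma_a$ therefore equal $1/T_a$ near $P_*$.

Put $V=z_1-z_2$ and $U=D_1-D_2$. Then $U=U'=0$ at the left endpoint, and
$$U''=M_2(z_2)-M_2(z_1)=\tilde\omega V,\qquad c\le\tilde\omega\le C .$$
Since $V'=\gamma_1-\gamma_2$,
$$d(U'V-UV')=\tilde\omega V^2dP+D_1\,d\gamma_2+D_2\,d\gamma_1\ge cV^2dP .$$
Integrate, and use $|U|,|U'|\le C\|V\|_2$. This gives
$$\|V\|_2\le C\big(|V(P_*)|+|T_1^{-1}-T_2^{-1}|\big)\le C(\Delta Q+\Delta T).$$
By (5) and (15), $|\Delta r_s|\le C\lambda_s\Delta Q$. Finally,
$$0=\sum_s\frac{\Delta r_s}{w_s^2}\ \ge\ \Delta Q-C\delta_0\sum_s|\Delta r_s|\ \ge\ (1-C\delta_0)\Delta Q .$$
For small $\delta_0$ this contradicts (15). ∎
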